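# Importance Weight Aware Updates Beyond First Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance invariant update is the limit of many small gradient steps on one weighted example. Karampatziakis and Langford identified this limit with the solution of a differential equation, which they solved for several losses. We ask how fast the limit can be approached for an arbitrary convex Lipschitz loss, using $n$ evaluations of the loss and its gradient. Known general methods have error of order $1/n$ at best. For models with one output we determine the optimal error: it is $\Theta(n^{-2})$ for deterministic algorithms and $\Theta(n^{-5/2})$ for randomized ones. With $k\ge2$ outputs no deterministic algorithm beats $1/n$. We show that a randomized algorithm does, for every fixed $k$, with error $O(n^{-1-1/(1200k^2)})$. None of these bounds assumes smoothness.

## 1 INTRODUCTION

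Boosting, covariate shift correction and active learning all produce examples whose importance weights can be very large. Scaling a gradient step by such a weight overshoots. Karampatziakis and Langford [9] proposed instead to present the example many times with a proportionally smaller learning rate. Their main theorem says that, for a linear model with one output, the limit of this process solves an ordinary differential equation (ODE). Chen and Orabona [6] later showed that, under a sign condition on the third derivative of the loss, this update has a better regret bound than a gradient step.

The theorem of [9] gives no rate, and it yields an algorithm only when the ODE can be solved. Our goal is a quantitative version that covers general convex losses and models with several outputs, and that approaches the limit faster than existing methods.

The best general rate we know of belongs to implicit updates. Rulla [14] and Nochetto, Savaré and Verdi [10] proved that $n$ implicit steps follow the gradient flow of a convex function with error $O(1/n)$. Higher orders are known under smoothness. For example, randomized methods reach order $3/2$ for Lipschitz vector fields [8, 15]. Those bounds depend on the curvature of the loss times the importance weight, and do not apply to hinge-type losses.

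We go beyond first order without smoothness, for every fixed number of outputs. For one output, the setting of [9], we find the exact orders: $2$ without randomization and $5/2$ with it. For several outputs, the deterministic order is exactly one and the randomized order is strictly larger. In that case our gain in the exponent is small, and we do not determine the optimal exponent.

Several ingredients come from earlier work. The orders $2$ and $5/2$ also occur in integrating a convex function, where adaptive subdivision is likewise combined with sampling [12]. Our integrand is only monotone, and for such integrands point values give orders $1$ and $3/2$ [11]. The extra order comes from the values of the loss. For several outputs we use the error functional of [4, 10] and randomized debiasing as in [13]. We also use the observation, familiar from nonlinear ergodic theory [1], that nonexpansive dynamics nearly conserve inner products. The new step is a way to predict the flow over suitable time windows more accurately than the implicit error bound allows. Our lower bounds follow Bakhvalov's method of hidden perturbations [2].

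Section 2 sets up the problem. Section 3 states the main theorem and describes the algorithms. Section 4 discusses optimality and safety, and Section 5 concludes.

## 2 PROBLEM SETTING

A linear model with $k$ outputs predicts $p=Wx$, where $W\in\mathbb R^{k\times d}$. We are given an example $(x,y)$ with $x\ne0$, an importance weight $h>0$ and a learning rate $\eta>0$. The loss $\ell(\cdot,y)$ is convex and $G$-Lipschitz on $\mathbb R^k$. At a kink, "gradient" means an arbitrary fixed subgradient.

Presenting the example $n$ times with learning rate $\eta h/n$ replaces $W$ by $W-s_nx^\top$, where
$$s_0=0,\qquad s_{j+1}=s_j+\frac{\eta h}{n}\nabla\ell(p-\|x\|^2s_j,\,y).$$
The ODE of [9] becomes the inclusion
$$s'(t)\in\eta\,\partial\ell(p-\|x\|^2s(t),\,y),\qquad s(0)=0. \tag{1}$$
To remove the parameters, set
$$f(z)=\frac{\ell(p-\eta hG\|x\|^2z,\,y)}{\eta hG^2\|x\|^2},\qquad u(t)=\frac{s(th)}{\eta hG}.$$
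Then $f$ is an arbitrary convex 1-Lipschitz function, and (1) reads
$$\dot u\in-\partial f(u),\qquad u(0)=0. \tag{2}$$
By [3, Theorems 3.1 and 3.2], (2) has a unique Lipschitz solution. Almost everywhere $\frac{d}{dt}f(u)=-\|\dot u\|^2$, and $\|\dot u\|$ is nonincreasing.

An *evaluation* returns the value and gradient of $f$ at a chosen point. We count only evaluations, and they may be chosen adaptively. Let $E_k^{\rm det}(n)$ be the least worst-case error $\|\hat u-u(1)\|$ of a deterministic algorithm making at most $n$ evaluations. Define $E_k^{\rm ran}(n)$ in the same way for randomized algorithms and expected error. The corresponding errors in $s(h)$ are $\eta hG$ times these.

### 2.1 Approaches Limited to First Order

Repeated presentation has error of order $1/n$ even for squared loss. Another option is a sequence of *implicit steps*
$$z_i=\arg\min_z\ f(z)+\frac{\|z-z_{i-1}\|^2}{2\tau_i}.$$
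These have error $O(1/n)$ for every $k$, as Lemma 1 will show.

Implicit steps need few evaluations. Suppose a convex function on a convex body in $\mathbb R^k$ takes values in an interval of length $D$. With $q$ evaluations, the center of gravity method minimizes it to within $D(1-1/e)^{q/k}$ [5, Theorem 2.1]. Apply this on the ball of radius $\tau_i$ about $z_{i-1}$. By strong convexity, $O(k\log(1/\zeta))$ evaluations locate $z_i$ to within $\tau_i\zeta$, for $\zeta\le1/2$. Implicit steps are nonexpansive, so these errors total at most $\zeta$ over unit time.

### 2.2 Two Ways Past First Order

With one output, a difference of loss values gives the exact mean speed over an interval. This cancels the leading error in the time needed to cross it.

With several outputs, we run a cheap approximation and correct it at random with a more accurate one. Each correction is divided by its probability, so it is unbiased. This helps only if the corrections are unusually small, and arranging that is the main difficulty.

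## 3 A FRAMEWORK FOR COMPUTING STEP SIZES

Let $f^*$ be the convex conjugate of $f$. The *defect* of a Lipschitz path $Z$ on a time interval is
$$\mathcal E(Z)=2\int\big(f(Z)+f^*(-\dot Z)+\langle Z,\dot Z\rangle\big)\,dt .$$
The integrand is nonnegative, and it vanishes when $\dot Z\in-\partial f(Z)$. The following lemma is known [4, 10].

**Lemma 1.** *For two paths on $[t_0,t_1]$ and any $t$ in this interval,*
$$\|Z(t)-Z'(t)\|^2\le\|Z(t_0)-Z'(t_0)\|^2+\mathcal E(Z)+\mathcal E(Z'). \tag{3}$$
*Let $Z$ linearly interpolate implicit steps, with $g_i=(z_{i-1}-z_i)/\tau_i$ and $g_0\in\partial f(z_0)$. Then $1\ge\|g_0\|\ge\|g_1\|\ge\cdots$, and*
$$\tau_i\|g_i\|^2\le f(z_{i-1})-f(z_i)\le\tau_i\|g_{i-1}\|^2, \tag{4}$$
$$\mathcal E(Z)\le\tfrac12\sum_i\tau_i^2\big(\|g_{i-1}\|^2-\|g_i\|^2\big). \tag{5}$$

*Proof.* For (3), differentiate $\|Z-Z'\|^2$ and apply the Fenchel–Young inequality to $\langle-\dot Z,Z'\rangle$ and $\langle-\dot Z',Z\rangle$.

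Since $g_i\in\partial f(z_i)$, convexity gives
$$\tau_i\|g_i\|^2\le f(z_{i-1})-f(z_i)\le\tau_i\langle g_{i-1},g_i\rangle.$$
This proves the monotonicity and (4). On step $i$ the integrand of the defect is convex in time and ends at zero. It starts at
$$f(z_{i-1})-f(z_i)-\tau_i\|g_i\|^2\le\tfrac{\tau_i}2\big(\|g_{i-1}\|^2-\|g_i\|^2\big),$$
which gives (5). ∎

**Theorem 1.** *Let the loss be convex and $G$-Lipschitz on $\mathbb R^k$.*

*(a) Repeated presentation converges to the update $W-s(h)x^\top$ given by (1). The error $\|s_n-s(h)\|$ is at most $\eta hG\sqrt{2/n}$, and at most $3\eta hG/n$ if $k=1$.*

*(b) For one output,*
$$E_1^{\rm det}(n)=\Theta(n^{-2}),\qquad E_1^{\rm ran}(n)=\Theta(n^{-5/2}).$$

*(c) For $k\ge2$ and $n\ge2$, with $c>0$ absolute and $C_k$ depending only on $k$,*
$$\frac cn\le E_k^{\rm det}(n)\le\frac{C_k\log n}{n},\qquad \frac{c}{n^{3/2}}\le E_k^{\rm ran}(n)\le\frac{C_k}{n^{1+1/(1200k^2)}}.$$

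Part (a) and the deterministic upper bound in (c) are classical and are included for comparison. The main results are (b) and the randomized upper bound in (c). Appendix A proves the upper bounds and Appendix C the lower bounds.

### 3.1 One Output

Let $v=-f'$, a nonincreasing function. If $v(0)=0$ then $u(1)=0$, so by symmetry assume $0<v(0)\le1$. If $\beta\ge0$ and $v(\beta)>0$, the flow reaches $\beta$ at time $T(\beta)=\int_0^\beta dz/v(z)$.

Fix an integer $m\ge2$. For a cell $[\alpha,\beta]$ with $v(\alpha)>0$, define
$$\Delta=\beta-\alpha,\qquad\theta=1-\frac{\max(v(\beta),0)}{v(\alpha)},\qquad\bar v=\frac{f(\alpha)-f(\beta)}{\Delta}.$$
The cell is *acceptable* if $\Delta\theta^2\le m^{-3}$. When $v(\beta)>0$, the deterministic estimate of its crossing time is $\Delta/\bar v$. The randomized estimate draws $U$ uniformly from the cell, independently of other cells, and equals
$$\frac\Delta{\bar v}+\frac{\Delta\,(v(U)-\bar v)^2}{v(U)\,\bar v^2}\quad\text{if }\theta\le\tfrac12,\qquad\frac\Delta{v(U)}\quad\text{if }\theta>\tfrac12. \tag{6}$$
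Call the cell endpoints *nodes*. Let $\hat T(\beta)$ be the sum of the estimates to the left of node $\beta$. The *answer* is the last node with $v>0$ and $\hat T\le1$, clipped to a bracket known to contain $u(1)$.

**Algorithm 1: Invariant update for one output**

1. Divide $[0,1]$ into $m$ equal cells. Repeatedly take the leftmost unaccepted cell, and accept it if it is acceptable or bisect it otherwise. Stop when an accepted cell has $v(\beta)\le0$, or when the sum of $\Delta/v(\alpha)$ over accepted cells reaches 1. Their union is the first bracket.
2. Compute the deterministic answer. It gives a bracket of length $O(m^{-1})$.
3. Add nodes dividing this bracket into $m$ equal parts. Compute the deterministic answer again. It gives a bracket of length $O(m^{-2})$.
4. If randomization is allowed, subdivide the new bracket in the same way and compute the randomized answer.

The analysis uses the Lipschitz bound only through $v(0)\le1$. It therefore covers every convex loss on $\mathbb R$, including the squared and exponential losses, with $G$ the absolute derivative at the current prediction.

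### 3.2 Several Outputs

We divide time into $B$ blocks. On block $j$, implicit steps provide a coarse map $C_j$ and a more expensive fine map $F_j$. The next theorem says that a small fraction of the fine maps suffices to obtain the accuracy guaranteed by all of them.

**Theorem 2.** *Fix $k$. Let $1/\epsilon$ be a sufficiently large power of two, and let $B=\epsilon^{-24(k+1)(2k+3)}$. Let $u_0=0$ and let $u_1,\dots,u_B\in\mathbb R^k$ be unknown. Suppose that for all $z,z'$ within distance $B^2$ of $u_{j-1}$ and all $P,Q\in\{C_j,F_j\}$,*
$$\|P(z)-Q(z')\|^2\le\|z-z'\|^2+1, \tag{7}$$
$$\|C_j(z)-u_j\|^2\le\|z-u_{j-1}\|^2+1,\qquad\|F_j(z)-u_j\|^2\le\|z-u_{j-1}\|^2+\epsilon. \tag{8}$$
*Then a randomized algorithm finds $\hat u$ with $\mathbb E\|\hat u-u_B\|^2=O(\epsilon B)$. It applies each $C_j$ at most $O(\log B)$ times. It applies only $O(\epsilon B)$ of the $F_j$, once each. The constants depend only on $k$.*

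The proof, in Appendix B, launches coarse paths from nearby points at many scales. In directions where these paths stay apart, inner products with their differences are nearly conserved, so the fine path can be predicted. In the other directions the fine path is forced to stay close to them. At most $k$ scales can contribute a new direction, so some long range of scales contributes none. In the middle of that range both predictions are accurate.

## 4 PROPERTIES OF THE UPDATES

### 4.1 Optimality

All four lower bounds in Theorem 1 come from one lemma. Its randomized half uses Erdős's argument for the Littlewood–Offord problem [7].

**Lemma 2.** *Let $f_\sigma$, $\sigma\in\{0,1\}^{2n}$, be convex and 1-Lipschitz. Suppose each evaluation depends on at most one bit, whose index is determined by the query point. Suppose that changing any bit from 0 to 1 moves a fixed coordinate of $u(1)$ by at least $\lambda$, always in the same direction. Then $E_k^{\rm det}(n)\ge n\lambda/2$ and $E_k^{\rm ran}(n)\ge\lfloor\sqrt n/2\rfloor\lambda/4$.*

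*Proof.* At least $n$ bits remain unread. Setting them all to 0 or all to 1 changes the coordinate by at least $n\lambda$. This proves the first bound.

For the second, draw $\sigma$ uniformly and condition on the algorithm's coins and the bits read. The completions that put the coordinate in a given half-open interval of length $\lambda$ form an antichain. By Sperner's theorem they have probability at most $1/\sqrt n$. So the error is at least $\lfloor\sqrt n/2\rfloor\lambda/2$ with probability at least $1/2$. ∎

### 4.2 Safety

Algorithm 1 keeps the safety property emphasized in [9]. Its answer lies between 0 and either $u(1)$ or a point where $v>0$. The loss is therefore nonincreasing along the whole update, for every weight and every outcome of the sampling.

## 5 CONCLUSIONS

The importance invariant update can be computed to better than first order for every convex Lipschitz loss and every fixed number of outputs. For one output the optimal orders are $2$ and $5/2$, and a short algorithm attains them. For several outputs, randomization is necessary and sufficient to exceed order one. Our algorithm for that case establishes the separation but has impractical constants. The exact randomized order, which lies between $1+1/(1200k^2)$ and $3/2$, remains open.

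# APPENDIX

## A PROOF OF MAIN THEOREM

### A.1 The Limit

Let $\tau=1/n$, and let $Z$ interpolate the gradient steps $z_{j+1}=z_j-\tau\nabla f(z_j)$. At time $t$ into a step, the integrand of the defect is
$$f(Z)-f(z_j)-\langle\nabla f(z_j),Z-z_j\rangle\le2t.$$
Hence $\mathcal E(Z)\le2\tau$, and (3) gives the first bound in (a).

Now let $k=1$ and $v(0)>0$. While $v(z_j)>0$, running the flow from $z_j$ for time $\tau$ misses $z_{j+1}$ by at most $\tau\big(v(z_j)-\max(v(z_{j+1}),0)\big)$. These errors sum to at most $\tau$, and by (3) the flow does not amplify them.

At the first $j$ with $v(z_j)\le0$, if there is one, a minimizer of $f$ lies in $[z_{j-1},z_j]$. From then on the iterates stay within $\tau$ of this minimizer and the flow stays within $2\tau$ of it. The error is thus at most $3\tau$.

### A.2 One Output

**Number of cells.** Since $v\le1$ on $[0,1]$, step 1 of Algorithm 1 stops no later than position 1. Either stopping condition implies that the last node is at least $u(1)$.

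A bisected cell of length $\Delta=2^{-l}/m$ has $\theta>\theta_l:=2^{l/2}/m$, so $l<2\log_2m$. Suppose $N+1$ cells of this length are bisected. The first $N$ are unions of cells accepted before the last accepted cell. The speed at the left end of the $i$th is at most $(1-\theta_l)^{i-1}$. The stopping rule therefore gives
$$1\ge\Delta\sum_{i=1}^N(1+\theta_l)^{i-1}=\frac{\Delta}{\theta_l}\big((1+\theta_l)^N-1\big).$$
Thus $N\le2\theta_l^{-1}\log(1+2^{3l/2})=O(m2^{-l/2}(l+1))$. Summing over $l$ gives $O(m)$ cells. Steps 3 and 4 add $O(m)$ more, and every subcell with $v(\alpha)>0$ is still acceptable. So the algorithm makes $O(m)$ evaluations.

**Crossing times.** Consider a cell with $v(\beta)>0$. The mean of $v$ over the cell is $\bar v$, and
$$\frac1v=\frac1{\bar v}-\frac{v-\bar v}{\bar v^2}+\frac{(v-\bar v)^2}{v\bar v^2}.$$
So (6) is unbiased, and $\Delta/\bar v$ is at most the true crossing time. Both estimates are at least $\Delta/v(\alpha)$.

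If $\theta\le1/2$, the true time and both estimates lie between $\Delta/\bar v$ and $\Delta/\bar v+4\Delta\theta^2/v(\beta)$. If $\theta>1/2$, they lie in $[0,\Delta/v(\beta)]$, and $\Delta\le4m^{-3}$. In both cases each estimate errs by at most $4m^{-3}/v(\beta)$.

For a node with $v(\beta)>0$, put $R(\beta)=v(\beta)|\hat T(\beta)-T(\beta)|$. Since $v$ is nonincreasing, the deterministic and randomized estimates satisfy, respectively,
$$R(\beta)=O(m^{-2}),\qquad\mathbb E R(\beta)^2=O(m^{-5}). \tag{9}$$

**Position.** Let $\hat u$ be the answer before clipping, and let $b$ be the first node with $b\ge u(1)$. If $\hat u>b$, then $v>0$ on $[0,\hat u]$ and
$$T(b)\ge1\ge\hat T(\hat u)\ge\hat T(b)+(\hat u-b)/v(b).$$
Hence $\hat u\le b+R(b)$.

If instead a node $\beta$ satisfies $\hat u<\beta<u(1)$, then $v(\beta)>0$ and
$$\hat T(\beta)>1\ge T(\beta)+(u(1)-\beta)/v(\beta).$$
This is impossible for the deterministic estimates. For the randomized ones it forces $R(\beta)>u(1)-\beta$.

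Let $\omega$ be the largest gap between nodes in the bracket. The clipped deterministic answer has error at most $\omega+O(m^{-2})$. This justifies steps 2 and 3 and proves the deterministic upper bound.

In step 4, $\omega=O(m^{-3})$ and the nodes are not random. By (9), the expected overshoot is $O(m^{-5/2})$. To bound the undershoot, let $\lambda>0$ and take $\beta$ to be the first node at or after $u(1)-\lambda-\omega$. Chebyshev's inequality shows that the clipped answer undershoots by more than $\lambda+\omega$ with probability $O(m^{-5}/\lambda^2)$. Integrating this tail gives $O(m^{-5/2})$.

### A.3 Several Outputs

By Lemma 1, $m$ equal implicit steps have error at most $1/(\sqrt2\,m)$. With Section 2.1, this gives the deterministic upper bound.

For the randomized bound, take $\epsilon$ and $B$ as in Theorem 2, and put $\delta=B^{-5}$. We verify (7) and (8) with lengths measured in units of $\delta$ and with $u_j=u(j/B)/\delta$.

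**Choosing the steps.** First use $B^3$ equal implicit steps to compute a path $\bar u$ within $B^{-3}$ of $u$. On block $j$, which is $[t_0,t_1]=[(j-1)/B,j/B]$, define
$$S_j(Z)=B^2\big[f(Z(t_0))-f(Z(t_0+B^{-2}))-f(Z(t_1-B^{-2}))+f(Z(t_1))\big].$$
Because $-\frac d{dt}f(u)$ is nonincreasing with values in $[0,1]$, we have $S_j(u)\ge0$ and $\sum_jS_j(u)\le1$. Also $|S_j(\bar u)-S_j(u)|\le4/B$. So the computable numbers $\Delta_j=S_j(\bar u)+12/B$ satisfy
$$\Delta_j\ge8/B,\qquad\sum_j\Delta_j\le17.$$

Given $\delta'\le\delta$, cross block $j$ by implicit steps as follows. On the initial and final margins of length $B^{-2}$, use steps of size at most $\delta'/2$. Between the margins, use steps of size at most $\delta'/(2\sqrt{\Delta_j})$. This takes $O(\sqrt{\Delta_j}/(B\delta'))$ steps.

**Bounding the defect.** Suppose the resulting path $Z$ starts within $B^2\delta=B^{-3}$ of $u(t_0)$. All steps are at most $\delta\sqrt B$, so (3) and (5) keep $Z$ within $2B^{-3}$ of $u$. It is then within $3B^{-3}$ of $\bar u$, and $S_j(Z)\le\Delta_j$.

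By (4) and the monotonicity of $\|g_i\|$, the total decrease of $\|g_i\|^2$ between the margins is at most $S_j(Z)$. On the margins it is at most 1. Now (5) gives $\mathcal E(Z)\le\delta'^2/4$.

Define $C_j$ by taking $\delta'=\delta$ and $F_j$ by taking $\delta'=\sqrt\epsilon\,\delta$. Compute their endpoints to accuracy $\zeta=\epsilon\delta^2/16$ as in Section 2.1. This changes the relevant squared distances by at most $8\zeta$. Inequalities (7) and (8) follow from (3).

**Cost and error.** Put $N=B^{9/2}$. By Cauchy–Schwarz, applying every coarse map once takes $O(\sqrt B/(B\delta))=O(N)$ implicit steps. Applying $O(\epsilon B)$ distinct fine maps takes $O(\sqrt{\epsilon B}/(B\sqrt\epsilon\,\delta))=O(N)$ steps. Theorem 2 therefore uses $O(N\log^2N)$ evaluations, and its expected error is
$$O(\delta\sqrt{\epsilon B})=O(\sqrt\epsilon/N)=O\big(N^{-1-1/(216(k+1)(2k+3))}\big).$$
For $k\ge2$ we have $216(k+1)(2k+3)\le1134k^2$. Successive admissible values of $N$ differ by a factor depending only on $k$. Choosing the largest one within the budget $n$ gives the stated bound. ∎

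## B PROOF OF SAMPLING THEOREM

In this section we prove Theorem 2. All constants depend only on $k$. Put
$$\Gamma=\epsilon^{-6},\qquad\Lambda=\Gamma^{2k+3},\qquad\text{so that }B=\Lambda^{4k+4}.$$
Times are integers, and step $j$ leads from time $j-1$ to time $j$. A *coarse path* satisfies $Y_j=C_j(Y_{j-1})$. Let $Y^0$ be the coarse path from the origin.

The algorithm will follow a random path with *kicks* $\xi_t$:
$$X_0=0,\qquad X_t^+=X_t+\xi_t,\qquad X_{t+1}=F_{t+1}(X_t^+).$$
For a filtration $(\mathcal F_t)$, the kick $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and $\|\xi_t\|\le\sqrt B$. Sections B.1 and B.2 hold for any such path, and Section B.3 chooses the kicks.

By (8), $X$ and $X^+$ stay within $O(B^{3/2})$ of $u$, so the hypotheses apply to them. Write $K=\sum_{t=0}^B\mathbb E\|\xi_t\|^2$ and $e=X-Y^0$. Then
$$\mathbb E\|X_B^+-u_B\|^2\le\epsilon B+K,\qquad\mathbb E\|e_t\|^2\le B+K. \tag{10}$$

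### B.1 Probes

For $r=2^l\le\sqrt B$ with $l\ge0$, an interval of *radius* $r$ is $J=(t_0,t_0+r^2]\subseteq(0,B]$, where $r^2$ divides $t_0$. Let $b_1,\dots,b_k$ be the standard basis. We process $J$ with an input point $z$ recursively.

1. Run $2k$ coarse paths across $J$, starting from $z\pm rb_i$. These are the *probes* of $J$. Let $\bar z$ be the mean of their endpoints.
2. If $l=0$, return $\bar z$.
3. Otherwise process the four quarters of $J$ in order. Give $z$ to the first, and give each later quarter the output of its predecessor. If $z'$ is the last output, return $(\bar z+lz')/(l+1)$.

Process $(0,B]$ with input 0. This is deterministic and applies each $C_j$ a total of $O(\log B)$ times.

For two paths define
$$d_j(P,Q)=\|P_{j-1}^+-Q_{j-1}^+\|^2+1-\|P_j-Q_j\|^2,$$
where $P^+=P$ for every path other than $X$. Let $D_j$ be 1 plus the sum of $d_j$ over all pairs among $X$, $Y^0$ and the probes of intervals containing $j$. For an interval $J$ put
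$$\mu(J)=\sum_{j\in J}\mathbb E\big[D_j+\|\xi_{j-1}\|^2\big].$$

**Lemma 3.** *All probes stay within $O(\sqrt B)$ of $u$, all terms of $D_j$ are nonnegative, and $\mu((0,B])=O((B+K)\log^2B)$.*

*Proof.* Let $J=(t_0,t_1]$ have radius $r=2^l$, input $z$ and output $z''$. Let $P$ be $X$ or a deterministic path. Let $K_J$ be the total variance of its kicks at times $t_0,\dots,t_1-1$. We claim that
$$\mathbb E\|P_{t_1}-z''\|^2\le\mathbb E\|P_{t_0}-z\|^2+2r^2+K_J-\fr{1}{2k(l+1)}\sum_{Y,j}\mathbb E\,d_j(P,Y). \tag{11}$$
Here $Y$ ranges over the probes of $J$ and of its descendants, and $j$ over the steps of $Y$.

For a probe $Y$ of $J$, the kicks have mean zero, so
$$\mathbb E\|P_{t_1}-Y_{t_1}\|^2=\mathbb E\|P_{t_0}-Y_{t_0}\|^2+r^2+K_J-\sum_{j\in J}\mathbb E\,d_j(P,Y).$$
The mean of $\|P_{t_0}-Y_{t_0}\|^2$ over these probes is $\|P_{t_0}-z\|^2+r^2$. By convexity, $\bar z$ satisfies (11) with only the probes of $J$ and with coefficient $1/(2k)$. By induction on the quarters, $z'$ satisfies it with only the descendants' probes and with coefficient $1/(2kl)$. Averaging with weights $1/(l+1)$ and $l/(l+1)$ proves (11).

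Take $P=u$. By (8), (11) and induction in processing order, an interval starting at $t_0$ receives an input with $\|z-u_{t_0}\|^2\le2t_0$. Its probes therefore stay within $O(\sqrt B)$ of $u$. Nonnegativity now follows from (7).

Apply (11) on $(0,B]$ with $P=X$ and with $P=Y^0$. Their pairs with probes contribute $O((B+K)\log B)$ to $\mu$. Next apply it on each $J$ with $P$ a probe of $J$. Each application bounds a contribution by $O(r^2\log B)$. Together they cover all pairs of probes and total $O(B\log^2B)$. The pair $(X,Y^0)$ contributes at most $B+K$ by telescoping. ∎

Apart from kicks, each squared distance between these paths changes by at most $D_j$ in step $j$. By polarization,
$$\text{each inner product of two path differences changes by at most }2D_j. \tag{12}$$

### B.2 The Fine Path Stays Near the Probes

Let $J$ have radius $r$. Its $i$th *axis* is the difference of the probes started at $z+rb_i$ and $z-rb_i$, divided by $2r$. It starts at $b_i$, and by (7) it always has norm at most 2.

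Fix a time $t\ge1$. Go through the axes of the intervals containing $t$, in order of decreasing radius. *Select* an axis if its value at time $t$ is farther than $1/(2\sqrt k)$ from the span of the values already selected. Let $V_r(t)$ be that span once radius $r$ has been processed, and put $V_{2\sqrt B}(t)=\{0\}$. These subspaces are deterministic and have two properties.

- Every axis of radius $r$ lies within $1/(2\sqrt k)$ of $V_r(t)$ at time $t$.
- The selected vectors have norm at most 2 and Gram determinant at least $(4k)^{-k}$. So they form a basis of their span with least singular value $\Omega(1)$.

Let $t_0<t$ be no earlier than the start of the interval of radius $r$ containing $t$. The *forecast* $\Pi_{t_0,t,r}(w)$ of a vector $w$ is the unique $\hat w\in V_r(t)$ such that
$$\langle\hat w,a_t\rangle=\langle w,a_{t_0}\rangle\quad\text{for every selected axis }a\text{ of radius at least }r.$$
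It has norm $O(\|w\|)$.

Call $t$ *flat* if $\operatorname{dist}(e_t,V_r(t))\le C\,\Gamma^{2k+2}r$ for all radii $r$, where $C$ is a sufficiently large constant.

**Lemma 4.** $\sum_{t=1}^B\Pr(t\text{ is not flat})=O(\epsilon^5(B+K))$.

*Proof.* Fix $t$ and $r$. Let $J$ be the interval of radius $r$ containing $t$, and let $t_0$ be its start. Write $\pi_r$ for the orthogonal projection onto $V_r(t)$, and put $\hat e=\Pi_{t_0,t,r}(e_{t_0})$.

Let $q^1,q^2,\dots$ be the unnormalized probe differences of the selected axes of radius at least $r$. Write $\hat e=\sum_ic_iq^i_t$, and on $[t_0,t]$ define
$$w_j=e_j-\sum_ic_iq_j^i,\qquad A=1+\sum_i|c_i|.$$
The coefficients $c_i$ are $\mathcal F_{t_0}$-measurable. Consider these $O(1)$ random variables:

1. $|\langle e_t,a_t\rangle-\langle e_{t_0},a_{t_0}\rangle|$, for each selected axis $a$ of radius at least $r$;
2. $|\langle w_t,a_t\rangle-\langle w_{t_0},a_{t_0}\rangle|/A$, for each axis $a$ of $J$;
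3. $(\|w_t\|-\|w_{t_0}\|)_+/A$.

Each has expectation at most $3\mu(J)/r$. For the first two kinds, (12) bounds the effect of the steps by $\sum_{j\in J}D_j/r$. The kicks contribute a martingale with second moment at most $4\mu(J)$. Since $\mu(J)\ge r^2$, we have $\sqrt{\mu(J)}\le\mu(J)/r$, which gives the bound.

For the third, let $\varphi(w)=(\|w\|-\|w_{t_0}\|)_+^2$. This is a 1-Lipschitz function of $\|w\|^2$, so step $j$ changes it by at most $2A^2D_j$. It is also the squared distance to a ball, so
$$\varphi(w+\xi)\le\varphi(w)+\langle\nabla\varphi(w),\xi\rangle+\|\xi\|^2.$$
Hence $\mathbb E[\varphi(w_t)/A^2]\le2\mu(J)$, which suffices.

Apply Markov's inequality, sum over $t$ and $r$, and use Lemma 3 and (10). Except at an expected
$$O\big((B+K)\log^3B/\Gamma\big)=O(\epsilon^5(B+K))$$
times $t$, all these variables are at most $\Gamma r$ for every $r$, and $\|e_t\|\le\Gamma\sqrt B$. We show that such a time is flat.

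The variables of the first kind give
$$\|\pi_rw_t\|=\|\pi_re_t-\hat e\|=O(\Gamma r). \tag{13}$$
So each axis $a$ of $J$ satisfies $|\langle w_t,a_t\rangle|\le\|w_t\|/(2\sqrt k)+O(\Gamma r)$. These axes start at the standard basis, so the variables of the second kind give
$$\|w_{t_0}\|\le\tfrac12\|w_t\|+O(A\Gamma r).$$
The third variable gives $\|w_t\|\le\|w_{t_0}\|+A\Gamma r$. Together these yield $\|w_t\|=O(A\Gamma r)$.

It remains to bound $A$. Let $A_r$ be 1 plus the $\ell_1$ norm of the coefficients of $\pi_re_t$ in the basis $(q^i_t)$. A unit vector of $V_r(t)$ has coefficients $O(1/r)$ in this basis. By (13), $A\le A_r+O(\Gamma)$, and therefore
$$\operatorname{dist}(e_t,V_r(t))\le\|w_t\|=O(\Gamma^2A_rr). \tag{14}$$
The distance bound in (14) also holds for $r=2\sqrt B$, with $A_r=1$.

If $V_{r/2}(t)=V_r(t)$, then $A_{r/2}=A_r$. Otherwise we use $\|\pi_{r/2}e_t-\pi_re_t\|\le\operatorname{dist}(e_t,V_r(t))$ and (14) to get $A_{r/2}=O(\Gamma^2A_r)$. The subspace grows at most $k$ times. Thus $A_r=O(\Gamma^{2k})$ for all $r$, and (14) shows that $t$ is flat. ∎

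### B.3 Windows and Sampling

**Windows.** The $k+2$ subspaces $V_{\Lambda^{2i}}(t)$, $0\le i\le k+1$, are nested, so two consecutive ones coincide. The *type* of $t$ is the least $r\in\{\Lambda,\Lambda^3,\dots,\Lambda^{2k+1}\}$ with
$$V_{r/\Lambda}(t)=V_{r\Lambda}(t).$$

For each of these $k+1$ values of $r$, divide every interval $J$ of radius $r$ into parts of length $\epsilon^2r^2$. A part is *dense* if at least an $\epsilon$ fraction of its times have type $r$. The *prefix* of $J$ runs from its start to the end of its last dense part. It is empty if no part is dense. The *window* of $J$ is its prefix minus the prefixes of longer intervals.

A longer interval's prefix meets $J$ in an initial segment. So the nonempty windows are disjoint intervals, each ending where a dense part ends. They are deterministic, and their squared radii sum to at most $(k+1)B$. A time of type $r$ outside all windows lies in a part of radius $r$ that is not dense. There are therefore at most $(k+1)\epsilon B$ times outside the windows. At these times the algorithm applies the fine map and makes no kick.

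**Prediction.** Suppose the algorithm reaches a window $H=(t_0,t_1]$ of radius $r$, knowing $X_{t_0}^+$. There will be no kicks strictly between $t_0$ and $t_1$. It forms a prediction $\hat X$ of $X_{t_1}$ as follows.

1. Run the coarse path from $X_{t_0}^+$ across $H$, and call its endpoint $\tilde X$. By (7), $\|\tilde X-X_{t_1}\|^2\le t_1-t_0\le r^2$. If $t_1-t_0\le\epsilon^2r^2$, set $\hat X=\tilde X$ and stop.
2. Otherwise the last dense part lies inside $H$. Choose $t$ uniformly among its times of type $r$. There are at least $\epsilon^3r^2$ of them.
3. From time $t$ to time $t_1$, run the coarse path starting at
$$Y_t^0+\Pi_{t_0,t,r\Lambda}(X_{t_0}^+-Y^0_{t_0}). \tag{15}$$
Let $\hat X$ be the projection of its endpoint onto the ball of radius $r$ about $\tilde X$.

The point (15) is within $O(B^{3/2})$ of $u_t$, so the hypotheses apply to this path too. The ball in step 3 contains $X_{t_1}$. Hence the projection does not increase the error, and $\|\hat X-X_{t_1}\|\le2r$ always.

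Suppose that $t$ is flat and $\sum_{j\in H}D_j\le\Gamma r^2$. By (12), the forecast in (15) is within $O(\Gamma r/\Lambda)$ of the projection of $e_t$ onto $V_{r\Lambda}(t)$. This subspace equals $V_{r/\Lambda}(t)$, so flatness puts $e_t$ within $O(\Gamma^{2k+2}r/\Lambda)=O(r/\Gamma)$ of it. Thus (15) is within $O(r/\Gamma)$ of $X_t$. Since $t_1-t\le\epsilon^2r^2$, (7) gives $\|\hat X-X_{t_1}\|^2=O(\epsilon^2r^2)$.

The choice of $t$ is independent of $(X_j)_{j\in H}$. So in all cases
$$\mathbb E\|\hat X-X_{t_1}\|^2\le O(\epsilon^2r^2)+\frac{4\mu(H)}\Gamma+\frac4{\epsilon^3}\sum_{j\in H}\Pr(j\text{ is not flat}).$$
By Lemmas 3 and 4,
$$\sum_H\mathbb E\|\hat X-X_{t_1}\|^2=O(\epsilon^2(B+K)). \tag{16}$$

**Correction.** For each window draw an independent coin $\chi\in\{0,1\}$ with mean $\epsilon$, and set
$$X_{t_1}^+=\hat X+\frac\chi\epsilon\,(X_{t_1}-\hat X).$$
The fine maps of the window are needed only when $\chi=1$. The kick is $\xi_{t_1}=(\chi/\epsilon-1)(X_{t_1}-\hat X)$.

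Let $\mathcal F_t$ be generated by the random choices for windows ending before $t$. The kick has conditional mean zero and norm at most $2r/\epsilon\le\sqrt B$, as required. By (16), $K=O(\epsilon(B+K))$. Since $K$ is finite and $\epsilon$ is small, $K=O(\epsilon B)$. By (10), the output $X_B^+$ has mean squared error $O(\epsilon B)$.

**Cost.** The predictions apply each coarse map at most twice more. Windows have length at most $B/\Lambda^2\le\epsilon^2B$. So the total length of the windows with $\chi=1$ has mean at most $\epsilon B$ and variance at most $\epsilon^3B^2$. It exceeds $2\epsilon B$ with probability at most $\epsilon$.

Draw the coins in advance, and in that event output $Y_B^0$ instead. Its squared error is at most $B$, so the mean squared error grows by at most $\epsilon B$. The number of fine maps applied is now always $O(\epsilon B)$. ∎

## C PROOF OF LOWER BOUNDS

Put $m=2n$. We apply Lemma 2 with $\lambda=\Omega(m^{-3})$ for one output and $\lambda=\Omega(m^{-2})$ for two. Further outputs are handled by ignoring the extra coordinates. The cases $n<4$ follow because the optimal errors are nonincreasing in $n$.

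### C.1 One Output

Let $v_0(z)=1-\frac12\min(\max(z,0),1)$, and divide $[0,1/2]$ into $m$ equal cells. To obtain $v_\sigma$, add
$$b(z)=\frac{\sin(4\pi mz)}{8\pi m}$$
to $v_0$ on each cell $j$ with $\sigma_j=1$. Then $v_\sigma$ is nonincreasing with values in $[1/2,1]$, so $f_\sigma(z)=-\int_0^zv_\sigma$ is convex and 1-Lipschitz. Since $b$ integrates to zero on each cell, bit $j$ affects only evaluations inside cell $j$.

Turning on a bit increases the crossing time of its cell by
$$\int\Big(\frac1{v_0+b}-\frac1{v_0}\Big)=-\int\frac b{v_0^2}+\int\frac{b^2}{v_0^2(v_0+b)}.$$
The first term is nonnegative, because $v_0^{-2}$ is increasing and the positive half-wave of $b$ comes first. The second is at least $\int b^2=\Omega(m^{-3})$. The flow passes all cells by time 1 and has speed at least $1/2$. So $u(1)$ decreases by $\Omega(m^{-3})$.

### C.2 Two Outputs

Put $w=1/(8m)$ and $c_j=(2j-1)w$, and define
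$$f_\sigma(z_1,z_2)=-\tfrac38z_1+w\sum_{j=1}^m\max\big\{|z_1-c_j|+\max(-z_2,0),\ \sigma_j(w-z_2)\big\}.$$
This function is convex and 1-Lipschitz. When $|z_1-c_j|\ge w$, the first entry attains the $j$th maximum. We use the gradient of the first entry at ties, so each evaluation depends on at most one bit.

Along the flow, $z_1$ increases at a speed between $1/4$ and $1/2$, so it passes all the strips $|z_1-c_j|<w$ by time 1. The coordinate $z_2$ starts at 0. It changes only inside the regions $|z_1-c_j|<w-z_2$ with $\sigma_j=1$. In such a region the velocity is $(\gamma_j,w)$, where $\gamma_j=\frac12-(2j-1)w$.

Crossing the region multiplies $w-z_2$ by $(\gamma_j-w)/(\gamma_j+w)$. Hence
$$w-z_2(1)=w\prod_{j:\,\sigma_j=1}\frac{\gamma_j-w}{\gamma_j+w}.$$
The product over all $j$ telescopes to $1/2$, and each factor is at most $1-4w$. Turning on any bit therefore increases $z_2(1)$ by at least $2w^2=1/(32m^2)$. ∎
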